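# Computing the likelihood of two layer networks faster than enumerating their hidden states

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freund and Haussler expressed the likelihood of the combination model, now called the restricted Boltzmann machine, as a sum over the $2^m$ states of its $m$ hidden units. They did the same for its gradient. We show that enumerating these states is not optimal. For every $\kappa$ there is a $\delta>0$ such that, for every machine with at most $\kappa m$ input units, the log-likelihood and its gradient can be computed to $m$ binary places in randomized time $2^{(1-\delta)m}$, up to a polynomial factor. The machine can be sampled in the same time. The weights may be dense, of either sign, and exponentially large. In the first part of the paper we reduce these tasks, for both the binary-valued and the real-valued model, to one summation problem. In the second part we solve that problem. In the third part we treat exact evaluation, and show that under the Strong Exponential Time Hypothesis $\delta$ must depend on $\kappa$. The algorithm also solves weighted MAX-3-SAT on $m$ variables in time $2^{(1-\delta)m}$ for an absolute constant $\delta>0$.

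## 1. Introduction

Consider a two layer network with $n$ input units and $m\le n$ hidden units. We want to know how much probability it gives to a set of examples, and how to change its weights so as to increase that probability. Both questions come down to the normalizing constant of the network. Freund and Haussler [FH94] observed that the input units can be summed out in closed form, which leaves $2^m$ terms. This remaining sum limited their method. With 45 hidden units they could compute neither the gradient nor the likelihood. They proposed searching for the large terms of the sum, showed that in the real-valued model this amounts to finding the subset-sum of given vectors that lies furthest from a given point, and left the general case open.

Later work has mostly estimated the gradient and the normalizing constant by running Markov chains [Hin02, SM08], which may mix very slowly. Long and Servedio [LS10] showed that even crude approximation of the probabilities is NP-hard. What remains to be asked about arbitrary weights is whether the base of the exponential can be made smaller than 2.

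Several related sums and searches can be accelerated. Williams [Wil05] handles quadratic energies in time $2^{0.8m}$ times a polynomial in the *magnitude* of the weights, by a reduction to weighted triangle problems. This covers the real-valued model with moderate weights, where it is much faster than our method, and progress on weighted triangles carries over to that model. It does not cover the binary-valued model, where summing out the inputs creates interactions of every order.

A smaller base is also known for satisfiability of depth-two threshold circuits with linearly many wires [IPS13], and for 0-1 programs with linearly many constraints [ILPS14]. The work closest to ours is that of Alman and Williams [AW15] and of Alman, Chan and Williams [ACW16]. The latter obtain time $2^{m-m^{\epsilon}}$ for depth-two threshold circuits with subquadratically many gates, and $2^{m-m/\operatorname{polylog}m}$ for MAX-3-SAT and MAX-4-SAT with polynomially bounded weights. We know of no earlier algorithm with a base below 2 for dense combination machines with unrestricted weights, even for $n=m$ and approximation within a factor of two.

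We give such an algorithm whenever $n=O(m)$. The main idea is to replace the Boltzmann factor by a combination of complex phases. Inside a phase the contribution of each input unit can be reduced modulo 1, so the size of the weights no longer matters. A constant number of digits of each contribution then locates the phase well enough for a short Taylor expansion to supply the remaining accuracy.

We then show that the sum can be evaluated exactly in time $2^{m-m/\operatorname{polylog}m}$ when $n=O(m)$. The same bound follows for the permanent of an $m\times m$ integer matrix, for which the best earlier bound known to us is $2^{m-\Omega(\sqrt m)}$ [Li23]. We conclude with a conditional lower bound for networks in which $n/m$ is unbounded.

## 2. The normalizing sum of the combination model

### 2.1 Notation

We write $\log$ for the base two logarithm, $\{y\}$ for the fractional part of $y$, and $\chi(y)=e^{2\pi \mathrm{i}y}$. Input numbers are written in binary with at most $\beta$ digits. The requested accuracy is $2^{-L}$, where $L\ge m$. We set

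$$I=n+L+\beta,\qquad \ell=\log\frac{n+L}{m},\qquad \Delta=\frac mn\Big(\frac{m}{L\ell}\Big)^4. \tag{2.1}$$

Since $m\le n$, we have $\ell\ge1$ and $\Delta\le 1$. If $n$ and $L$ are $O(m)$, then $\Delta$ is bounded below by a positive constant. The word "poly" stands for a polynomial in $I$. Algorithms are randomized and run on a random access machine.

### 2.2 The model

The binary-valued machine gives the state $\vec x\in\{\pm1\}^n$, $\vec h\in\{0,1\}^m$ the probability

$$\Pr(\vec x,\vec h)=\frac1{Z_B}\exp\Big(\vec\theta\cdot\vec h+\sum_{j=1}^n x_jz_j(\vec h)\Big),\qquad z_j(\vec h)=\mu_j+\sum_{i=1}^m h_i\omega^{(i)}_j .$$

In [FH94] the input biases $\mu_j$ are zero. Allowing them makes the layers interchangeable, so the assumption $m\le n$ loses nothing. By adding disconnected units we may take $m$ to be even. Summing over $\vec x$ gives

$$Z_B=\sum_{\vec h}e^{\vec\theta\cdot\vec h}\prod_{j=1}^n2\cosh z_j(\vec h). \tag{2.2}$$

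The log-likelihood of an example is an easily computed quantity minus $\ln Z_B$. The difficult part of its gradient consists of the expectations of $h_i$, $x_j$ and $h_ix_j$ under the model. For the real-valued machine the normalizing constant is

$$Z_R=(2\pi)^{n/2}\sum_{\vec h}e^{g(\vec h)},\qquad g(\vec h)=\vec\theta\cdot\vec h+\tfrac12\Big\|\sum_i h_i\vec\omega^{(i)}\Big\|_2^2. \tag{2.3}$$

Divide the hidden units into two halves. Each $z_j$ is a function of the first half plus a function of the second, so (2.2) is an instance of the following *pair sum*. We are given lists $A$ and $B$ of $2^{m/2}$ vectors each, with entries $a=(a_0,\dots,a_n)$ and $b=(b_0,\dots,b_n)$. We want

$$Z=\sum_{a\in A,\ b\in B}e^{E(a,b)},\qquad E(a,b)=a_0+b_0+\sum_{j=1}^n\ln\big(2\cosh(a_j+b_j)\big). \tag{2.4}$$

### 2.3 The likelihood and its gradient

Our main result is the following. It is proved in Section 3.

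**Theorem 2.1:** *There are an absolute constant $c>0$ and an algorithm that, for any pair sum, computes $\ln Z$ to within $2^{-L}$, with probability at least $1-2^{-L}$, in time $2^{(1-c\Delta)m}\,\mathrm{poly}$.*

For $L=m$ and $n=\kappa m$, the exponent is $(1-\delta)m$ with $\delta=c/(\kappa\log^4(\kappa+1))$.

**Corollary 2.2:** *For any binary-valued machine, time $2^{(1-\Omega(\Delta))m}\,\mathrm{poly}$ suffices to compute the log-likelihood of an example and every component of its gradient to within $2^{-L}$, with probability at least $1-2^{-L}$. It also suffices to draw a state whose distribution is within total variation distance $2^{-L}$ of the model.*

**Proof:** The total weight of the states in which some units have prescribed values is a pair sum divided by a known power of two. To fix $h_i$, overwrite it in every list entry, which counts each state twice. To fix $x_j$, add $x_ja_j$ to $a_0$ and $x_jb_j$ to $b_0$, and set coordinate $j$ to zero.

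Apply the theorem with $3L$ in place of $L$. This changes $\Delta$ by a constant factor. Taking medians of repeated runs makes the failure probability negligible. We obtain any marginal or conditional probability with relative error $O(2^{-3L})$, and this gives the gradient. To sample, draw $h_1,\dots,h_m$ in turn from their conditional distributions. Then draw the inputs, which are independent given $\vec h$. ■

### 2.4 Reducing the real-valued model to the binary-valued sum

The function $g$ in (2.3) is quadratic. Our reduction also works for cubic functions, by a splitting of monomials like the one in [ACW16].

**Corollary 2.3:** *There is an absolute constant $\delta>0$ with the following property. For any polynomial $g$ of degree at most three on $\{0,1\}^m$ with $\beta$-digit coefficients, one can compute $\ln\sum_{\vec h}e^{g(\vec h)}$ to within $2^{-m}$, and find an exact maximizer of $g$, in time $2^{(1-\delta)m}\,\mathrm{poly}(m,\beta)$ with probability $1-O(2^{-m})$.*

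**Proof:** We may take $g$ to be multilinear. A monomial that meets both halves has exactly one variable in at least one of them. Hence

$$g=g_A+g_B+\sum_{i=1}^m h_iq_i,$$

where $g_A$ and $g_B$ each depend on one half, and $q_i$ depends only on the half that does not contain $h_i$.

Choose an integer $M\ge 4m$ of polynomial length that bounds every $|q_i|$, and put $z_i=M(2h_i-1)+q_i/2$. This is a function of one half plus a function of the other. Moreover

$$|z_i|=M+h_iq_i-q_i/2,\qquad 0\le\ln(2\cosh z_i)-|z_i|\le e^{-M}.$$

Absorb $g_A$, $g_B$ and the terms $q_i/2-M$ into $a_0+b_0$. Then $g$ is uniformly within $me^{-M}$ of a function $E$ of the form (2.4) with $n=m$. Theorem 2.1 with $L=3m$ gives the first claim.

Fixing variables does not raise the degree, so we can also sample as in Corollary 2.2. Distinct values of $g$ differ by at least $2^{-\beta}$. After we multiply $g$ by $2^{\beta+1}m$, the states that are not maximizers have total probability at most $2^me^{-2m}$. One sample then gives a maximizer. ■

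Ratios of these sums give the probabilities $\Pr(h_i=h_{i'}=1)$, which determine the gradient of the real-valued model. Maximizing (2.3) is the furthest subset-sum problem of [FH94, Section 3.1]. The total weight of the satisfied clauses of a 3-CNF formula is a cubic polynomial, so the corollary also covers weighted MAX-3-SAT.

## 3. Evaluating the sum

### 3.1 Overview of the polynomial method

The polynomial method [Wil14, AWY15, AW15] represents a function on $A\times B$ by a random matrix of low rank whose entries are each correct with high probability. One matrix product then gives the sums over all small blocks of $A\times B$, at polynomial cost per block. We use two known tools. The first is rectangular matrix multiplication [Cop82], of which there is an exposition in [Wil14].

**Fact 3.1:** *If $R\le N^{0.1}$, an $N\times R$ matrix and an $R\times N$ matrix with $k$-bit integer entries can be multiplied in time $N^2\,\mathrm{poly}(k,\log N)$.*

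This bit bound follows from the usual bound on field operations by Chinese remaindering.

The kernel in (2.4) depends on the signs of the numbers $a_j+b_j$, so we need a notion broader than rank.

- A *comparison* is a condition $f(a)+g(b)\ge0$, or its negation.
- A *term* is a product $f(a)g(b)$ multiplied by the indicator of a conjunction of comparisons.
- An *expansion of cost $s$* is a sum of at most $2^s$ terms, each with at most $s$ comparisons.

Costs add when expansions are multiplied. A sum of $M$ expansions of cost $s$ has cost $s+\log M$. A decision tree of depth $d$ whose nodes are comparisons computes a function of cost $d$.

All our expansions are effective in the following sense. The functions $f$ and $g$ can be evaluated in polynomial time. In comparisons their values are rational. In products their values have the form $qe^{q'}$, with $q$ complex rational and $q'$ rational. Every term is bounded by $2^{\mathrm{poly}}$ on $A\times B$. Constants such as $\pi$, $\ln 2$ and values of $\chi$ occur only in multipliers of size $2^{\mathrm{poly}}$ attached to quantities bounded by 1. We replace them by rational approximations of polynomial length, which changes an expansion by less than any prescribed $2^{-\mathrm{poly}}$.

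The second tool is the probabilistic polynomial of [AW15] for counting bits. We need it in the following form, which is proved in Appendix A.

**Lemma 3.2:** *For every $\gamma\in(0,1)$ there is $c_1\in(0,1)$ with the following property. Let $K\ge\log(2n/m)$ be an integer, and suppose that $\rho=c_1m^2/(nK^4)\ge1$. For $i\le K$ and $j\le n$, let $y_{ij}$ be a $\{0,1\}$-valued function on $A\times B$, given by an expansion of cost $K$. Let $G$ be a polynomial time function of the $K$ counts $\sum_j y_{ij}$. Then in time $2^{O(\gamma m)}\,\mathrm{poly}$ one can generate a random expansion of cost $\gamma m$ that equals $G$ at any given pair with probability at least $1-Ke^{-\rho}$.*

The constant in $O(\gamma m)$ is absolute. An exponential saving requires $\rho=\Omega(m)$, and therefore bounded $K$. Thus we cannot afford to add up the $n$ contributions to $E$ digit by digit, even when the weights are only polynomially large. Sections 3.3 and 3.4 overcome this difficulty.

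### 3.2 Summing an expansion

We first remove the comparisons, by the median splitting used in algorithms for vector domination [ILPS14]. A *rectangle* is a set $A'\times B'$ with $A'\subseteq A$ and $B'\subseteq B$.

**Lemma 3.3:** *Given a conjunction of $s$ comparisons and an integer $u\ge1$, one can partition $A\times B$ into at most $2^{6(s+u)}$ rectangles, marked true, false or undecided. The conjunction has the marked value on rectangles of the first two kinds. The undecided rectangles contain at most a $2^{-u}$ fraction of the pairs. The time is $2^{6(s+u)+m/2}\,\mathrm{poly}$.*

**Proof:** Start with $A\times B$. In each round, process every rectangle $A'\times B'$ on which some comparison is still unresolved. Let $f(a)+g(b)\ge0$ be the first such comparison. Let $\tau$ be a median of $f$ on $A'$. Put $B_+=\{b\in B':g(b)\ge-\tau\}$ and $B_-=B'\setminus B_+$. Split the rectangle into

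$$\{f\ge\tau\}\times B_+,\quad \{f\le\tau\}\times B_-,\quad \{f<\tau\}\times B_+,\quad \{f>\tau\}\times B_- .$$

The comparison is resolved on the first two parts, and these contain at least half of the pairs.

Perform $3(s+u)$ rounds, which produces at most $4^{3(s+u)}$ rectangles. Follow a uniformly random pair. Call a round a success if it resolves a comparison for this pair, or if none was left to resolve. Given the past, the pair is uniform in its current rectangle, so each round succeeds with conditional probability at least $1/2$. The number $X$ of successes therefore satisfies

$$\mathbf E\,2^{-X}\le(3/4)^{3(s+u)}\le2^{-s-u}.$$

An undecided pair has $X<s$. By Markov's inequality this has probability at most $2^{-u}$. ■

**Lemma 3.4:** *Let $\eta\ge2^{-\mathrm{poly}}$, and let $F$ be a real function on $A\times B$ that can be evaluated to within $\eta$ in polynomial time. Let $r$ be an integer with $1\le r\le m/1000$. Suppose that in time $2^{m/2}\,\mathrm{poly}$ one can generate a random expansion $\tilde F$ of cost $s\le m/1000$ such that, at every pair,*

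$$\Pr\big(|\tilde F-F|>\eta\big)\le2^{-2r}/10 .$$

*Then $\sum_{a,b}F(a,b)$ can be computed to within $2^{m+1}\eta$ in time $2^{m-2r}\,\mathrm{poly}$, with any prescribed failure probability $2^{-\mathrm{poly}}$.*

**Proof:** Divide each list into $N=2^{m/2-r}$ groups of size $2^r$. A *block* is the product of a group of $A$ and a group of $B$.

Generate $\tilde F$ and apply Lemma 3.3 to each term, with $u=\lceil s\rceil+4r$. Counted with multiplicity, there are at most $2^{m-4r}$ undecided pairs. List them, and sum $F$ directly over every block that contains one. This takes time $2^{m-2r}\,\mathrm{poly}$.

On all other blocks,

$$\tilde F(a,b)=\sum_{k=1}^Rf_k(a)g_k(b),$$

with one summand for each true rectangle of each term, the factors being extended by zero. Since $m\ge1000$, we have

$$R\le2^{13s+24r+6}\le2^{0.043m}\le N^{0.1}.$$

Discard the summands that vanish, and rescale the others so that $1/2\le\max|f_k|\le1$. Terms are bounded on their rectangles, so $\max|g_k|\le2^{\mathrm{poly}}$. We can therefore round all factors to fixed point numbers of polynomial length while changing $\tilde F$ by at most $\eta$.

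Sum each $f_k$ and each $g_k$ over every group. The work on rectangles and factors takes time $2^{0.55m}\,\mathrm{poly}$. It produces an $N\times R$ matrix and an $R\times N$ matrix whose product contains the remaining block sums. By Fact 3.1 the product takes time $2^{m-2r}\,\mathrm{poly}$.

For each block, with probability at least $9/10$, the expansion is accurate at all $2^{2r}$ pairs. In that event the real part of our estimate is within $2^{2r+1}\eta$ of the true block sum. Repeat the procedure polynomially many times, take the median for each block, and add the medians. ■

### 3.3 Expanding a phase

The next lemma is the central step. Its cost bound does not depend on the size of the weights. It combines a randomized rough estimate with a real approximating polynomial, as [ACW16] do for thresholds, and it separates variables by Taylor expansion, as in multipole methods [GR87].

**Lemma 3.5:** *For every $\gamma\in(0,1)$ there is $c_2\in(0,\gamma]$ with the following property. Suppose that $\rho=c_2\Delta m\ge1$, and let $\nu\in[-1,1]$ be a rational of polynomial length. Then in time $2^{O(\gamma m)}\,\mathrm{poly}$ one can generate a random expansion of cost $\gamma m$ that, at any given pair, is within $e^{-9L}$ of $\chi(\nu E)$ with probability at least $1-m^2e^{-\rho}$.*

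**Proof:** The construction has four steps.

*1. Reduction modulo 1.* Put $z_j=a_j+b_j$ and $v_j=e^{-2|z_j|}$. Let $\sigma_j$ be $+1$ if $z_j\ge0$ and $-1$ otherwise. Then

$$\ln(2\cosh z_j)=\sigma_j(a_j+b_j)+\ln(1+v_j).$$

Since $\chi$ has period 1,

$$\chi(\nu E)=\chi(\nu a_0)\,\chi(\nu b_0)\,\chi(\Phi), \tag{3.1}$$

where

$$\Phi=\sum_{j=1}^n\phi_j,\qquad \phi_j=\sigma_j\{\nu a_j\}+\sigma_j\{\nu b_j\}+\nu\ln(1+v_j).$$

Notice that $|\phi_j|<3$, whatever the weights are.

*2. A rough estimate of $\Phi$.* Let $\alpha>0$ be a small constant, depending only on $\gamma$, to be fixed in step 4. We shall take $c_2\le\alpha$, so that $\alpha m/\ell\ge1$. Set

$$t=\lceil\alpha m/\ell\rceil,\qquad D=\Big\lceil\frac{15L}{t}+\log\frac{18n}{t}\Big\rceil=O_\gamma(L\ell/m).$$

One comparison determines $\sigma_j$. Binary search with $O(D)$ further comparisons locates both $\{\nu a_j\}+\{\nu b_j\}$ and $\min(|z_j|,D+2)$ to within $2^{-D-2}$. The function $y\mapsto\ln(1+e^{-2y})$ is 1-Lipschitz for $y\ge0$, and is below $2^{-D-2}$ for $y\ge D+2$. Hence a decision tree of depth $O(D)$ outputs a multiple $\hat\phi_j$ of $2^{-D-2}$ with

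$$|\hat\phi_j-\phi_j|\le2^{-D},\qquad |\hat\phi_j|<4 .$$

The number $\hat\phi_j+4$ has $D+5$ binary digits, and each digit has an expansion of cost $O(D)$. The estimate $\hat\Phi=\sum_j\hat\phi_j$ is determined by the number of ones in each digit position. Therefore Lemma 3.2 applies to functions of $\hat\Phi$, for some $K$ with $D\le K=O(D)$.

*3. Taylor expansion around the estimate.* The real number $x=2\pi(\Phi-\hat\Phi)$ satisfies $|x|\le2\pi n2^{-D}$. Hence

$$\Big|e^{\mathrm ix}-\sum_{k<t}\frac{(\mathrm ix)^k}{k!}\Big|\le\frac{|x|^t}{t!}\le\Big(\frac{18n2^{-D}}{t}\Big)^t\le2^{-15L}\le e^{-10L}.$$

Multiplying by $\chi(\hat\Phi)$ and collecting powers of $\Phi$ gives

$$\Big|\chi(\Phi)-\sum_{k<t}G_k\Phi^k\Big|\le e^{-10L},\qquad G_k=\chi(\hat\Phi)\frac{(2\pi \mathrm i)^k}{k!}\sum_{k'<t-k}\frac{(-2\pi \mathrm i\hat\Phi)^{k'}}{k'!}. \tag{3.2}$$

Each $G_k$ is a function of $\hat\Phi$ alone, and $|G_k|\le e^{8\pi n}(2\pi)^k/k!$.

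*4. Expanding the powers of $\Phi$.* Introduce a complex variable $\zeta$ and define

$$\Phi(\zeta)=\sum_{j=1}^n\Big(\sigma_j\{\nu a_j\}+\sigma_j\{\nu b_j\}+\nu\ln\big(2-\zeta(1-v_j)\big)\Big).$$

Then $\Phi(1)=\Phi$. On the disk $|\zeta|\le3/2$ this function is analytic and bounded by $5n$. Let $Q_k$ be the Taylor polynomial of $\Phi(\zeta)^k$ of degree $J$ around $\zeta=0$, evaluated at $\zeta=1$. By Cauchy's estimate, $|Q_k-\Phi^k|\le2(5n)^k(2/3)^J$. Consequently

$$\sum_{k<t}|G_k|\,|Q_k-\Phi^k|\le2e^{18\pi n}(2/3)^J\le e^{-10L} \tag{3.3}$$

for a suitable $J=O(n+L)$.

Each $Q_k$ is a polynomial in the $3n$ quantities $\sigma_j\{\nu a_j\}$, $\sigma_j\{\nu b_j\}$ and $v_j$, all of which are bounded by 1. Every monomial involves at most $t$ indices $j$ and has total degree at most $J+t$. The number of such monomials is at most

$$\binom nt\binom{J+4t}{3t}=2^{O(t\log((n+L)/t))}.$$

The coefficients are bounded by $2^{\mathrm{poly}}$. They can be found by multiplying truncated series, in time polynomial in $I$ and in this number.

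Split each monomial according to the signs $\sigma_j$ of the indices it involves. There are at most $2^t$ cases, each described by at most $t$ comparisons. Within one case $v_j=e^{-2\sigma_ja_j}e^{-2\sigma_jb_j}$, so the monomial is a function of $a$ times a function of $b$. Thus $Q_k$ has an expansion of cost

$$O\big(t\log((n+L)/t)\big)=O\big(\alpha\log(2/\alpha)\,m\big).$$

Fix $\alpha$ so that this cost and $t$ are both at most $\gamma m/3$.

Finally, use Lemma 3.2 to replace each $G_k$ by a random expansion $\tilde G_k$ of cost $\gamma m/3$. Since $K=O_\gamma(L\ell/m)$, the exponent $c_1m^2/(nK^4)$ in that lemma is at least $c_2\Delta m\ge1$ when $c_2$ is small enough. In particular $K\le m$. The expansion

$$\chi(\nu a_0)\,\chi(\nu b_0)\sum_{k<t}\tilde G_kQ_k$$

has cost at most $\gamma m$. At a given pair, all the $\tilde G_k$ are correct except with probability $tKe^{-\rho}\le m^2e^{-\rho}$. When they are correct, (3.1)–(3.3) bound the error by $2e^{-10L}<e^{-9L}$. ■

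### 3.4 From phases to probabilities

A trigonometric polynomial cannot approximate $e^y$ on the whole negative axis. One with a random prime period can do so at any given point with high probability. Random primes are a standard device for reducing large weights; see, for example, [ALW14].

**Lemma 3.6:** *For every integer $P\ge2$ there are explicit coefficients $c_u$, $|u|\le P$, with $\sum_u|c_u|\le3e^{5L}$, such that*

$$\Big|e^y-\sum_{|u|\le P}c_u\,\chi(uy/P)\Big|\le3e^{-4L}$$

*for every $y\le0$ that is not within $18L$ of a nonzero multiple of $P$.*

**Proof:** Let $X$ be normal with mean $4L$ and variance $2L$, and put $\Gamma(y)=e^y\Pr(X\ge y)$. For $y\le0$,

$$|\Gamma(y)-e^y|\le\Pr(X<0)\le e^{-4L}.$$

Markov's inequality gives $\Pr(X\ge y)\le e^{-2y}\mathbf Ee^{2X}=e^{12L-2y}$. Hence $\Gamma(y)\le e^{12L-|y|}$ for every real $y$.

With $w=1-2\pi \mathrm i\nu$, the Fourier transform of $\Gamma$ is

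$$\hat\Gamma(\nu)=\mathbf E\int_{-\infty}^Xe^{wy}\,dy=\frac{e^{4Lw+Lw^2}}{w},\qquad\text{so}\qquad|\hat\Gamma(\nu)|\le e^{5L-4\pi^2L\nu^2}.$$

Set $c_u=\hat\Gamma(u/P)/P$. The bound on $\sum_{|u|\le P}|c_u|$ follows at once. By Poisson summation,

$$\sum_{k\in\mathbb Z}\Gamma(y+kP)=\sum_{u\in\mathbb Z}c_u\,\chi(uy/P).$$

Under the hypothesis on $y$, the terms with $k\ne0$ add up to at most $2e^{-6L}/(1-e^{-P})\le e^{-4L}$. The terms with $|u|>P$ add up to at most $2\int_1^\infty e^{5L-4\pi^2L\nu^2}d\nu\le e^{-4L}$. Adding the three errors proves the lemma. ■

### 3.5 The algorithm

**Proof of Theorem 2.1:** Fix $\gamma\le1/2000$ so small that the generation time in Lemma 3.5 is at most $2^{m/4}\,\mathrm{poly}$. Let $\rho=c_2\Delta m$ and $r=\lfloor\rho/12\rfloor$. It suffices to achieve time $2^{m-2r}\,\mathrm{poly}$. If $2^r<I$, or if $I$ is below an absolute constant, direct summation does this. We therefore assume that $2^r\ge I$ and that $I$ is large.

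*Summation with a known upper bound.* Suppose that we know an integer $T\ge\ln Z$ with $O(I)$ digits. Then $y=E(a,b)-T\le0$ at every pair. We construct a random expansion $\tilde F$ for $F=e^{E-T}$ as follows.

1. Choose $P$ uniformly among the first $2^{5r}$ primes. Thus $P\le2^{6r}$.
2. For each $|u|\le P$, generate the expansion of Lemma 3.5 with $\nu=u/P$.
3. Multiply it by $c_u\chi(-uT/P)$, and add the results.

The cost is at most $\gamma m+6r+2\le2\gamma m\le m/1000$. The generation time is at most $2^{m/2}\,\mathrm{poly}$.

Fix a pair. There are $O(L)$ nonzero integers within $18L$ of its value $y$, and each has $O(I)$ prime factors. The hypothesis of Lemma 3.6 therefore fails with probability $O(I^2)2^{-5r}\le2^{-2r}/20$. The probability that some phase is expanded inaccurately is at most

$$3\cdot2^{6r}m^2e^{-\rho}\le3\cdot2^{-4r}\le2^{-2r}/20 .$$

When neither event occurs, the error is at most $3e^{-4L}+3e^{5L}e^{-9L}$. Allowing for the rounding of constants, Lemma 3.4 applies with $\eta=7e^{-4L}$. In time $2^{m-2r}\,\mathrm{poly}$ it estimates $Ze^{-T}$ with additive error at most

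$$14\cdot2^me^{-4L}\le2^{-L}/20. \tag{3.4}$$

*Finding the upper bound.* We lower the temperature by factors of two, in the manner of bit scaling algorithms. Let $Z_k$ be the pair sum with all list entries multiplied by $2^{-k}$. Expanding the hyperbolic cosines writes $Z_k$ as a sum of $2^{m+n}$ positive terms, and $Z_{k-1}$ is the sum of their squares. Hence

$$2^{-(m+n)}Z_k^2\le Z_{k-1}\le Z_k^2. \tag{3.5}$$

Start with $k=O(\beta+\log n)$ so large that every term lies in $[1/e,e]$, and with $T=m+n+1$. Then

$$\ln Z_k\le T\le\ln Z_k+O(n). \tag{3.6}$$

Estimate $Z_ke^{-T}$ as above. If the estimate is below $1/4$, then $Z_ke^{-T}<0.3<1/e$. In that case decrease $T$ by one, which preserves (3.6), and repeat. After $O(n)$ repetitions the estimate is at least $1/4$, and then $1/5\le Z_ke^{-T}\le1$.

By (3.5), the value $2T$ now satisfies (3.6) for $Z_{k-1}$, so we can pass to the next scale. When $k=0$ is finished, output $T$ plus the natural logarithm of the last estimate. By (3.4) the error is at most $2^{-L}$.

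There are polynomially many calls, all on numbers with $O(I)$ digits, and we stop if this number of calls is exceeded. Lemma 3.4 lets us make their total failure probability at most $2^{-L}$. ■

## 4. Exact evaluation and limits of the method

### 4.1 Exact evaluation

If the exponentials of the parameters are given as rational numbers, then $Z_B$ and the gradient are rational. Their length can far exceed the accuracy at which Theorem 2.1 is useful. Modular arithmetic recovers them with a slightly smaller saving. In this section we take $L=m$.

**Theorem 4.1:** *Suppose that each entry of $A$ consists of $\beta$-bit integers $a_j,a_j'$, and each entry of $B$ of $\beta$-bit integers $b_j,b_j'$, for $j\le n$. Then*

$$V=\sum_{a\in A,\ b\in B}\ \prod_{j=1}^n(a_jb_j+a'_jb'_j)$$

*can be computed exactly, with probability at least $1-2^{-m}$, in time $2^{m-\Omega(m^2/(n\log^4I))}\,\mathrm{poly}$.*

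**Proof:** The integer $V$ has $O(n\beta)$ bits. It is determined by its residues modulo the first $O(n\beta)$ primes, each of which is at most poly. Fix one such prime $p$, and let $F(a,b)\in\{0,\dots,p-1\}$ be the residue of the product.

For each $j$, record one bit saying whether the $j$th factor vanishes modulo $p$. Record also the binary digits of its discrete logarithm to a fixed primitive root, using zeros if the factor vanishes. Each of these bits depends on four residues, so it has an expansion with at most $p^4$ terms and no comparisons. The function $F$ is determined by the $O(\log p)$ counts of these bits.

Apply Lemma 3.2 with $K=\Theta(\log I)$ and a small constant $\gamma$, and put $r=\lfloor\rho/1000\rfloor$. If $2^r<I$ or $I$ is bounded, sum directly. Otherwise $Ke^{-\rho}\le2^{-2r}/10$. Lemma 3.4 with $\eta=2^{-m-3}$ then gives the integer $\sum F$ after rounding. Reduce it modulo $p$, and combine the residues. ■

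For the combination model, write

$$2\cosh(a_j+b_j)=e^{a_j}e^{b_j}+e^{-a_j}e^{-b_j},$$

include $e^{a_0}e^{b_0}$ as one more factor, and clear denominators. When $n=O(m)$ and the parameters have length polynomial in $m$, the time is $2^{m-\Omega(m/\log^4m)}$. Ryser's formula

$$\operatorname{per}W=\sum_{\vec h\in\{0,1\}^m}(-1)^{m-\|\vec h\|_1}\prod_{j=1}^m(W\vec h)_j$$

has the same form. Hence this bound also holds for the permanent of a matrix of integers of polynomial length.

### 4.2 Networks with many input units

We use the randomized form of the Strong Exponential Time Hypothesis [IP01]. Together with the sparsification lemma [IPZ01], it states the following. For every $\delta>0$ there are $k$ and $C$ such that satisfiability of $k$-CNF formulas with $m$ variables and at most $Cm$ clauses cannot be decided in randomized time $2^{(1-\delta)m}\,\mathrm{poly}(m)$.

**Theorem 4.2:** *Assume this hypothesis. For every $\delta>0$ there is a $\kappa$ such that, on binary-valued machines with $n\le\kappa m$, no algorithm running in time $2^{(1-\delta)m}\,\mathrm{poly}$ computes $\ln Z_B$ to within $n$. The same holds for computing the derivatives $\partial\ln Z_B/\partial\theta_i=\Pr(h_i=1)$ to within $1/10$.*

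**Proof:** Take a formula as above, with variables $h_1,\dots,h_m$. For each clause, and each assignment to its variables that satisfies it, let $y(\vec h)$ be one minus the number of places where $\vec h$ disagrees with that assignment. This function is affine, and $\max(y,0)$ is the indicator of agreement.

Create an input unit with $z_j=My$, and add $My$ to the linear part of the exponent. Constant terms only rescale $Z_B$ by a known factor. There are $n\le2^kCm$ input units, and we take $M=2(n+m)$. Each contributes

$$My+\ln(2\cosh My)=\ln(1+e^{2My}),$$

which exceeds $2M\max(y,0)$ by at most $\ln2$. The logarithm of the weight of $\vec h$ is therefore $2M$ times the number of satisfied clauses, plus a quantity in $[0,n\ln2]$. So an estimate of $\ln Z_B$ to within $n$ determines the largest number of clauses that can be satisfied.

For the second claim, fix the hidden units one at a time, each to the value estimated to be more probable. A fixed unit is absorbed into the input biases and replaced by a disconnected one. The resulting state has probability at least $0.4^m$. A state that does not satisfy the largest possible number of clauses has probability at most $2^ne^{-2M}<0.4^m$. Hence the state we find is optimal. ■

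The input biases in this construction can be simulated by one more hidden unit with a large bias.

Under the hypothesis, Theorems 2.1 and 4.2 settle the qualitative question. A base below 2 is attainable for every fixed ratio of the layer sizes, and no single base below 2 serves all ratios. The best dependence of $\delta$ on $\kappa$ remains open, and we have not obtained a base below 2 for exact evaluation. Our constants are very small and the algorithm uses exponential memory, so we make no claim that it is practical.

## Appendix A. Probabilistic polynomials for counts

In this appendix we prove Lemma 3.2. The recursive sampling construction is that of [AW15]. We reproduce it so that the cost and the generation time can be checked.

**Proof of Lemma 3.2:** Consider first a single list $U_0$ of $n$ Boolean variables, padded with zeros so that $n$ is a power of two. Put $n_k=n2^{-k}$. Form $U_{k+1}$ by drawing $n_{k+1}$ entries of $U_k$ independently and uniformly, and stop at a list of length one. Let $S_k$ be the sum of the entries of $U_k$, and set $w_k=\sqrt{n_k(\rho+k+2)}$.

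For any fixed values of the variables, Hoeffding's inequality gives

$$\Pr\big(|S_k-2S_{k+1}|>w_k\big)\le2e^{-w_k^2/n_k}=2e^{-\rho-k-2}.$$

So with probability at least $1-e^{-\rho}$, none of these deviations occurs.

We define polynomials $H_{k,v}$ for $0\le v\le n_k$. At the last level take $H_{k,1}=S_k$ and $H_{k,0}=1-S_k$. At earlier levels put

$$H_{k,v}=\sum_{v':\,|v-2v'|\le w_k}H_{k+1,v'}\ \Lambda_{k,v',v}(S_k).$$

Here $\Lambda_{k,v',v}$ is the Lagrange polynomial that equals 1 at $v$ and 0 at the other integers within $w_k$ of $2v'$. If no deviation occurs, induction shows that $H_{k,v}$ is the indicator of $S_k=v$ for all $k$ and $v$.

The degree of $H_{0,v}$ is at most

$$d=1+2\sum_kw_k=O(\sqrt{n\rho}).$$

Its values at Boolean points have polynomial length, and the recursion computes them in polynomial time. Its multilinear form has $2^{O(\sqrt{n\rho}\,\log(2n/\rho))}$ monomials. Each coefficient is obtained by inclusion and exclusion from at most $2^d$ values.

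Now carry out this construction for each of the $K$ lists $(y_{i1},\dots,y_{in})$, and form

$$\tilde G=\sum_{v_1,\dots,v_K}G(v_1,\dots,v_K)\prod_{i=1}^KH_{0,v_i}(y_{i1},\dots,y_{in}).$$

At any given pair this equals $G$ with probability at least $1-Ke^{-\rho}$. Substituting the expansions of the $y_{ij}$ gives an expansion of cost

$$O\Big(K\log(n+1)+K\sqrt{n\rho}\,\big(K+\log(2n/\rho)\big)\Big).$$

The first term is absorbed by the second, because $\rho\ge1$. By the choice of $\rho$ and the assumption $K\ge\log(2n/m)$,

$$\sqrt{n\rho}=\sqrt{c_1}\,m/K^2,\qquad \log(2n/\rho)=O\big(K+\log(1/c_1)\big).$$

The cost is therefore $O(\sqrt{c_1}\log(2/c_1)\,m)$, which is at most $\gamma m$ when $c_1$ is small enough. Computing the coefficients and multiplying out the expansions takes time $2^{O(\gamma m)}\,\mathrm{poly}$. ■
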